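\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,enumerate,geometry}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\dto}{\overset{d}\to}
\newcommand{\pto}{\overset{p}\to}

\begin{document}

\title{Sharp Conditions for the Joint Normality of Sample Means and Quantiles under Strong Mixing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Simultaneous error bars for Monte Carlo means and quantiles rest on a joint central limit theorem. We determine exactly which bounds on the strong mixing coefficients $\alpha(k)$ and on the tails guarantee a joint normal approximation. For quantiles the condition is $\alpha(k)=o(1/k)$. For bounded means it is $\alpha(k)=O(1/k)$, and for unbounded means it is a weak-type form of the Doukhan--Massart--Rio condition. These conditions allow an infinite asymptotic variance, yet simultaneous batch means intervals keep their nominal coverage. We also show that, under only a logarithmic mixing rate and a first moment, sample means that are root-$n$ consistent along a subsequence are automatically jointly asymptotically normal. Quantiles can be included at that rate under a continuity condition.

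\smallskip
\noindent\textbf{Keywords.} Bahadur representation, batch means, central limit theorem, infinite variance, Markov chain Monte Carlo, strong mixing.
\end{abstract}

\section{Introduction}

A simulation run is usually summarized by several means and quantiles at once. \citet[Theorem~1]{RFVJ} proved that such summaries are jointly asymptotically normal for a stationary strongly mixing process, and built simultaneous confidence intervals on this result. Let $g$ be the function being averaged. They assume that $\alpha(k)=O(k^{-5/2-\epsilon})$ in the bounded case,\footnote{Their condition (a) is printed with the bound on the functions whose quantiles are estimated. We read it as a bound on $g$, which is what their proof uses.} or that $E\|g\|^{2+\delta}<\infty$ and $\alpha(k)=O(k^{-\kappa})$ with $\kappa>\max\{3,(2+\delta)/\delta\}$. They also require twice differentiable distribution functions. Error bars matter most for slowly mixing samplers, so we ask how much of this is needed.

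Weaker conditions are known for means and quantiles separately. Let $Q$ be the tail quantile function of $g$, and $\alpha^{-1}$ the inverse of the mixing rate. Sample means are asymptotically normal when $\int_0^1\alpha^{-1}(u)Q(u)^2du<\infty$ \citep{DMR}. \citet{MP} weakened this to $k\int_0^{\alpha(k)}Q(u)^2du\to0$, with a lower bound on the variance and a different normalization. For bounded $g$, their condition is $\alpha(k)=o(1/k)$. Sample quantiles are asymptotically normal when $\sum\alpha(k)<\infty$ \citep{SL}; see also \citet{SW} and \citet{Doss}. Recent work on empirical processes also assumes at least summability \citep{DKMW}. Results for much slower rates assume uniform integrability or a moment inequality for the partial sums \citep{Denker,MPU}. Harris ergodic Markov chains are an exception: there, regeneration shows that a root-$n$ consistent mean of a square integrable function is asymptotically normal \citep{Chen}.

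We prove three results.
\begin{enumerate}
\item If $\sum_j\alpha(2^j)^{1/2}<\infty$, for instance if $\alpha(k)=O((\log k)^{-2-\epsilon})$, then sample means satisfy the joint root-$n$ central limit theorem (CLT) if and only if each is root-$n$ consistent along some subsequence. The equivalence extends to quantiles when $k\alpha(k)\to0$. At slower rates, quantiles can be included if the asymptotic variance of the empirical distribution function is finite and continuous at the quantile (Theorem~\ref{thm:rootn}).
\item With no assumption on the variance, a joint normal approximation holds if $u\,\alpha^{-1}(u)Q(u)^2$ is bounded and, when quantiles are present, $k\alpha(k)\to0$ (Theorem~\ref{thm:critical}). Batch means estimates the correct scale, even when it diverges.
\item Neither of these last two conditions can be weakened at all, even for Harris ergodic chains (Theorem~\ref{thm:sharp}). In particular, quantiles need strictly more mixing than bounded means.
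\end{enumerate}

The main step shows that a smoothly truncated variance of the partial sums is increasing in the sample size, up to summable errors, and that its increments control the probability of a large jump. If it stays bounded, the jumps disappear. If it diverges, it dominates every jump that the condition in the second result allows. The argument starts from the approximate multiplicativity of characteristic functions, as in Condition~B of \citet{Jak}. Summing errors over dyadic scales is familiar from the $\rho$-mixing theory of \citet{Ibr}. We pass from sums to quantiles by the method of \citet{Ghosh}.

\begin{example}
Consider the independence Metropolis sampler whose target and proposal are exponential with rates 1 and 2. From $x$, it accepts with probability $2e^{-x}-e^{-2x}$. Start two copies independently from the target, and drive them with the same proposals and uniform variables. They have merged by the time the higher one first accepts, and its acceptance probability is uniformly distributed on $(0,1)$. Hence $\alpha(k)\le1/(k+1)$. The events $\{X_1>\log k\}$ and $\{X_{k+1}>\log k\}$ show that $1/k$ is the exact order. This sampler therefore violates the rate conditions of \citet{RFVJ}, \citet{DMR} and \citet{MP}. Theorem~\ref{thm:critical} applies to every finite collection of its bounded sample means.
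\end{example}

Section~\ref{sec:joint} contains the limit theorems and variance estimation. Section~\ref{sec:ci} derives the coverage of simultaneous intervals. Section~\ref{sec:ex} gives the counterexamples, and Section~\ref{sec:final} notes what remains open.

\section{Joint asymptotic distribution}\label{sec:joint}

Let $\{X_t\}$ be strictly stationary with marginal distribution $\pi$ on a standard Borel space. Write $\mathcal F_k^l=\sigma(X_k,\dots,X_l)$ and
\[
\alpha(k)=\sup_{j\ge1}\ \sup_{A\in\mathcal F_1^j,\ B\in\mathcal F_{j+k}^\infty}|P(A\cap B)-P(A)P(B)|.
\]
We assume throughout that $\alpha(k)\to0$. We will use the standard bound $16\alpha(k)$ for the covariance of two complex variables of modulus at most one that are $k$ time units apart.

Let $g$ be a $\pi$-integrable function with values in $\mathbb R^{p_1}$. For $i=1,\dots,p_2$, let $h_i$ be a real function, $F_i$ the distribution function of $h_i(X_1)$, and $\xi_i=\inf\{v:F_i(v)\ge q_i\}$, where $0<q_i<1$. Our only smoothness assumption, in force throughout, is that $F_i$ is differentiable at $\xi_i$ with derivative $\lambda_i>0$. The target
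\[
\nu=(E_\pi g',\xi_1,\dots,\xi_{p_2})'
\]
is estimated by $\hat\nu_n$. Its entries are the sample mean of $g$ and the order statistics $\hat\xi_i$ of rank $\lceil nq_i\rceil$ among $h_i(X_1),\dots,h_i(X_n)$. Put $p=p_1+p_2$, $\Lambda=\operatorname{diag}(1,\dots,1,\lambda_1,\dots,\lambda_{p_2})$, and
\[
T_n=\sqrt n\,\Lambda(\hat\nu_n-\nu),\qquad Y=\bigl(g',I(h_1>\xi_1),\dots,I(h_{p_2}>\xi_{p_2})\bigr)'.
\]
Thus $Y$ is a function on the state space, with coordinates $Y_1,\dots,Y_p$. For integrable $f$, let $S_n(f)=\sum_{t=1}^n\{f(X_t)-E_\pi f\}$. The letter $C$ denotes constants that may change from line to line.

We begin with a dichotomy under the condition
\begin{equation}\label{eq:log}
\sum_{j\ge0}\alpha(2^j)^{1/2}<\infty .
\end{equation}

\begin{proposition}\label{prop:dich}
Assume \eqref{eq:log}, and let $f$ be real and $\pi$-integrable.
\begin{enumerate}[(i)]
\item Either $S_n(f)/\sqrt n\dto N(0,\sigma^2(f))$ for some $\sigma^2(f)\in[0,\infty)$, or no subsequence of $S_n(f)/\sqrt n$ is tight. In the second case we set $\sigma^2(f)=\infty$.
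\item If $f_k\to f$ in $L^1(\pi)$, then $\sigma^2(f)\le\liminf_k\sigma^2(f_k)$.
\item If $\{f_n\}$ is bounded in $L^1(\pi)$ and $\sigma^2(f_n)\to0$, then $S_n(f_n)/\sqrt n\pto0$.
\end{enumerate}
\end{proposition}

\begin{proof}
By scaling, assume that every function considered satisfies $E_\pi|f-E_\pi f|\le1$. The constants below then depend only on $\alpha(\cdot)$. Write $S_r=S_r(f)$, let $\varphi_r$ be its characteristic function, and let $\tilde S_r$ be the difference of two independent copies of $S_r$.

\emph{Step 1: approximate linearity in time.}
Put $\ell=\lceil n^{1/4}\rceil$ and $e_n=\alpha(\ell)+n^{-1/4}$. Deleting the last $\min(\ell,r)$ terms of $S_r$ gives, for all integers $r,r'\ge0$ and real $s$,
\begin{equation}\label{eq:mult}
\bigl|(\varphi_{r+r'}-\varphi_r\varphi_{r'})(s/\sqrt n)\bigr|\le16\alpha(\ell)+2\ell|s|/\sqrt n\le C(1+|s|)e_n .
\end{equation}
With $\Phi$ the standard normal distribution function, define
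\[
\psi_r(s)=1-|\varphi_r(s/\sqrt n)|^2,\qquad y_n(r)=\int\psi_r\,d\Phi=E\bigl[1-e^{-\tilde S_r^2/(2n)}\bigr].
\]
Since $1-\cos(sx)\le C(1+s^2)(1-e^{-x^2/2})$, we have $\psi_r(s)\le C(1+s^2)y_n(r)$. By \eqref{eq:mult},
\[
\psi_{r+r'}=\psi_r+\psi_{r'}-\psi_r\psi_{r'}+O((1+|s|)e_n).
\]
In particular, $\psi_r\le\psi_L+C(1+|s|)e_n$ for $r\le L$. Use this to bound the product term, and integrate. For $r+r'\le L$ we obtain
\[
|y_n(r+r')-y_n(r)-y_n(r')|\le\eta:=C\{y_n(L)^2+e_n\}.
\]
Let $\delta(r)=y_n(r)-(r/L)y_n(L)$ and $\Delta=\max_{r\le L}|\delta(r)|$. For $r\le L/2$, comparison with $\delta(2r)$ gives $|\delta(r)|\le(\Delta+\eta)/2$. For $r>L/2$, we have $|\delta(r)|\le|\delta(L-r)|+\eta$, because $\delta(L)=0$. Hence $\Delta\le3\eta$, that is,
\begin{equation}\label{eq:linear}
|y_n(r)-(r/L)y_n(L)|\le C\{y_n(L)^2+e_n\},\qquad 0\le r\le L .
\end{equation}

\emph{Step 2: approximate monotonicity in scale.}
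Set
\[
m_n=\Bigl\lceil\sum_{k\le n}\sqrt{e_k}\Bigr\rceil,\qquad\epsilon_n=\frac{m_n}n,\qquad w_n=\frac n{m_n}\,y_n(m_n).
\]
As $e_k$ is nonincreasing, $e_n\le\epsilon_n^2$, and $m_n\le m_{n'}\le2m_n$ whenever $n\le n'\le2n$. Condition \eqref{eq:log} gives $\sum_k\sqrt{e_k}/k<\infty$, and so $\sum_j\epsilon_{2^j}<\infty$. Therefore $\rho_n:=\sum_{j\ge0}\epsilon_{2^jn}\to0$.

For $c\ge0$, the function $x(1-e^{-c/x})$ is nondecreasing in $x>0$. Together with \eqref{eq:linear}, applied at $n'$ with $L=m_{n'}$, this gives
\begin{equation}\label{eq:step}
w_n\le\frac{n'}{m_n}\,y_{n'}(m_n)\le w_{n'}+C\epsilon_n(1+w_{n'}^2),\qquad n\le n'\le2n .
\end{equation}
Fix $B>0$, and put $C_B=C\{1+(B+1)^2\}$. Suppose $C_B\rho_n\le1$, $n'\ge n$ and $w_{n'}\le B$. Apply \eqref{eq:step} backwards along $n,2n,4n,\dots,n'$. By induction all intermediate values are at most $B+1$, and $w_n\le w_{n'}+C_B\rho_n$. It follows that $\limsup w_n\le\liminf w_n$, so $w_n\to\sigma^2$ for some $\sigma^2\in[0,\infty]$. Moreover,
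\begin{equation}\label{eq:uniform}
w_n\le\sigma^2+C_B\rho_n\qquad\text{if }\sigma^2<B\text{ and }C_B\rho_n\le1 .
\end{equation}

\emph{Step 3: proof of (i).}
Write $m=m_n$ and $n=Km+r$ with $0\le r<m$. Then $K\sim n/m\to\infty$ and $Ke_n\le\epsilon_n$. By \eqref{eq:mult},
\begin{equation}\label{eq:product}
|\varphi_n(s/\sqrt n)|^2=(1-\psi_m(s))^K(1-\psi_r(s))+O((1+|s|)\epsilon_n).
\end{equation}
Suppose $S_n/\sqrt n$ is tight along a subsequence. By \eqref{eq:product}, there is $s_0>0$ such that eventually $K\psi_m(s)\le1$ for $|s|\le s_0$ along it. The inequality $\psi_m(ks)\le k^2\psi_m(s)$, valid for integers $k$, then gives $K\psi_m(s)\le(1+|s|/s_0)^2$ for all $s$. Integrating shows that $\sigma^2<\infty$.

Conversely, suppose $\sigma^2<\infty$. By \eqref{eq:step} with $n'=2n$,
\[
\frac nm\,E\bigl(1-e^{-\tilde S_m^2/(4n)}\bigr)^2=\frac{2n}m\,y_{2n}(m)-w_n\le w_{2n}-w_n+o(1)\to0 .
\]
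Thus $(n/m)P(|\tilde S_m|>x\sqrt n)\to0$ for every $x>0$. For fixed $s\ne0$, the functions $1-\cos(sx)$ and $s^2(1-e^{-x^2/2})$ are bounded, and their ratio tends to one as $x\to0$. Hence $K\psi_m(s)\to\sigma^2s^2$. Also $\psi_r(s)\le\psi_m(s)+o(1)\to0$. Now \eqref{eq:product} shows that $\tilde S_n/\sqrt n\dto N(0,2\sigma^2)$.

Let $c_n$ be a median of $S_n$. By the symmetrization inequality, $(S_n-c_n)/\sqrt n$ is tight. Each limit point has median zero and, by Cram\'er's decomposition theorem, is normal with variance $\sigma^2$. So $(S_n-c_n)/\sqrt n\dto N(0,\sigma^2)$. Inserting this in \eqref{eq:mult} with $r=r'=n$ gives $\exp\{is(c_{2n}-2c_n)/\sqrt n\}\to1$ for every $s$. Therefore $c_{2n}-2c_n=o(\sqrt n)$. The ergodic theorem gives $c_n/n\to0$, so telescoping along $n,2n,4n,\dots$ yields
\begin{equation}\label{eq:center}
\frac{|c_n|}{\sqrt n}\le\sqrt n\sum_{j\ge0}\frac{|c_{2^{j+1}n}-2c_{2^jn}|}{2^{j+1}n}\le2\sup_{N\ge n}\frac{|c_{2N}-2c_N|}{\sqrt N}.
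\end{equation}
Thus $c_n=o(\sqrt n)$. This proves (i), with $\sigma^2(f)=\lim w_n$.

\emph{Step 4: proof of (ii) and (iii).}
For fixed $n$, the quantity $w_n$ is continuous in $f\in L^1(\pi)$. To prove (ii), pass to a subsequence attaining the lower limit, which we may assume finite. Apply \eqref{eq:uniform} to $f_k$, let $k\to\infty$, and then let $n\to\infty$.

In (iii), \eqref{eq:uniform} gives $\sup_{N\ge n}w_N(f_n)\to0$. By \eqref{eq:product},
\[
1-|\varphi_N(s/\sqrt N)|^2\le C(1+s^2)(w_N+\epsilon_N).
\]
So, by symmetrization, $\{S_N(f_n)-c_N(f_n)\}/\sqrt N\pto0$ uniformly in $N\ge n$. Since $S_{2N}$ is the sum of two variables distributed as $S_N$, the right side of \eqref{eq:center}, computed for $f_n$, tends to zero. This proves (iii).
\end{proof}

Sums of tight sequences are tight, so the functions with $\sigma^2(f)<\infty$ form a linear space. By the Cram\'er--Wold device, any finitely many of them satisfy a joint CLT, and $\sigma^2$ is a quadratic form on this space.

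The next lemma concerns a single quantile, so we drop its index. Put $G_n(v)=S_n(I(h>v))/\sqrt n$ and $U_n=\sqrt n\,\lambda(\hat\xi-\xi)$.

\begin{lemma}\label{lem:quant}
Let $1\le d_n=o(\sqrt n)$, and suppose that
\begin{equation}\label{eq:osc}
G_n(\xi+xd_n/\sqrt n)-G_n(\xi)=o_p(d_n)\qquad\text{for every }x\in\mathbb R .
\end{equation}
Along any subsequence, $U_n/d_n$ is tight if and only if $G_n(\xi)/d_n$ is, and then $U_n-G_n(\xi)=o_p(d_n)$ along it. Condition \eqref{eq:osc} holds whenever $k\alpha(k)\to0$.
\end{lemma}

\begin{proof}
Let $v_n=\xi+xd_n/(\lambda\sqrt n)$. Then
\[
\{U_n\le xd_n\}=\{G_n(v_n)\le\sqrt n(F(v_n)-q)\}=\{G_n(\xi)/d_n\le x+o_p(1)\},
\]
by $F(\xi)=q$, differentiability and \eqref{eq:osc}. Taking $|x|$ large proves the claim about tightness. Taking $x$ in a fine finite grid proves the representation.

If $k\alpha(k)\to0$, there are positive integers $k_n=o(\sqrt n)$ with $\sqrt n\,\alpha(k_n)\to0$. Let $J_n$ be any interval with $\pi_n:=P(h(X_1)\in J_n)=O(d_n/\sqrt n)$. Write
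\[
I(h(X_t)\in J_n)-\pi_n=\zeta_t+\zeta_t^*,
\]
where $\zeta_t^*$ is the conditional expectation of the left side given $\mathcal F_1^{t-k_n}$, and is zero for $t\le k_n$. Then $E|\zeta_t^*|\le2\alpha(k_n)$ and $E\zeta_t^2\le\pi_n$. Also $E\zeta_s\zeta_t=0$ when $|s-t|\ge k_n$. For every set $\mathcal I$ of times, therefore,
\begin{equation}\label{eq:local}
E\Bigl(\sum_{t\in\mathcal I}\zeta_t\Bigr)^2\le2k_n\pi_n|\mathcal I|=o(d_n)|\mathcal I|,\qquad\frac1{\sqrt n}\sum_{t\le n}E|\zeta_t^*|\to0 .
\end{equation}
Taking the half-open interval $J_n$ with endpoints $\xi$ and $\xi+xd_n/\sqrt n$ gives \eqref{eq:osc}.
\end{proof}

\begin{theorem}\label{thm:rootn}
Assume \eqref{eq:log}.
\begin{enumerate}[(a)]
\item Suppose $p_2=0$ or $k\alpha(k)\to0$. Then
\begin{equation}\label{eq:clt}
\sqrt n(\hat\nu_n-\nu)\dto N(0,\Lambda^{-1}\Sigma\Lambda^{-1})
\end{equation}
for some $\Sigma$ if and only if each coordinate of $\sqrt n(\hat\nu_n-\nu)$ has a tight subsequence. This in turn holds if and only if $\sigma^2(Y_j)<\infty$ for all $j$.
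\item With no further condition on the mixing rate, \eqref{eq:clt} holds if $\sigma^2(Y_j)<\infty$ for all $j$ and $v\mapsto\sigma^2(I(h_i>v))$ is continuous at $\xi_i$ for all $i$.
\end{enumerate}
In both cases $\Sigma$ is determined by $\theta'\Sigma\theta=\sigma^2(\theta'Y)$, $\theta\in\mathbb R^p$.
\end{theorem}

\begin{proof}
If all $\sigma^2(Y_j)$ are finite, then $S_n(Y)/\sqrt n\dto N(0,\Sigma)$. Part (a) now follows from Proposition~\ref{prop:dich}(i) and Lemma~\ref{lem:quant} with $d_n=1$.

For (b), fix a quantile and put $f_v=I(h>v)$. As $v\to\xi$, we have $f_v+f_\xi\to2f_\xi$ in $L^1(\pi)$. The parallelogram law and Proposition~\ref{prop:dich}(ii) give
\[
\limsup_{v\to\xi}\sigma^2(f_v-f_\xi)=\limsup_{v\to\xi}\bigl\{2\sigma^2(f_v)+2\sigma^2(f_\xi)-\sigma^2(f_v+f_\xi)\bigr\}\le0 .
\]
Proposition~\ref{prop:dich}(iii) then gives \eqref{eq:osc} with $d_n=1$, and Lemma~\ref{lem:quant} applies.
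\end{proof}

\begin{remark}
Under the assumptions of \citet{RFVJ}, $k\alpha(k)\to0$ and $\Var S_n(Y_j)=O(n)$, so part (a) applies. The CLT of \citet{DMR} then identifies $\Sigma$ with the sum of the autocovariance matrices of $Y(X_t)$, and their theorem follows. Theorem~\ref{thm:rootn} itself does not require these autocovariances to exist.
\end{remark}

We now drop the assumption that the asymptotic variances are finite. For $0<u<1$, let
\[
\alpha^{-1}(u)=\min\{k\ge1:\alpha(k)\le u\},\qquad Q(u)=\inf\{x\ge1:P(\|g(X_1)\|>x)\le u\},
\]
with $Q=1$ if $p_1=0$.

\begin{theorem}\label{thm:critical}
Suppose that
\begin{equation}\label{eq:weak}
A:=\sup_{0<u<1}u\,\alpha^{-1}(u)\,Q(u)^2<\infty
\end{equation}
and, if $p_2\ge1$, that $k\alpha(k)\to0$. Then there are nonrandom positive semidefinite matrices $\Sigma_n$, with $\Sigma_{n,jj}=O(\log n)$ and $\Sigma_{n,jj}\to\sigma^2(Y_j)\in[0,\infty]$, for which the following holds. If $D_n$ is diagonal with entries $d_{nj}=(1+\Sigma_{n,jj})^{1/2}$, then the Prokhorov distance between
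\[
\text{the law of }D_n^{-1}T_n\qquad\text{and}\qquad N(0,D_n^{-1}\Sigma_nD_n^{-1})
\]
tends to zero. If no $\sigma^2(Y_j)$ is zero, then also
\[
\sup_{\mathcal R}\bigl|P\bigl(\sqrt n(\hat\nu_n-\nu)\in\mathcal R\bigr)-P\bigl(N(0,\Lambda^{-1}\Sigma_n\Lambda^{-1})\in\mathcal R\bigr)\bigr|\to0,
\]
where $\mathcal R$ ranges over all hyperrectangles.
\end{theorem}

The proof uses two inequalities from \citet[Theorem~1.1, and Theorem~6.2 with $r=4$]{Rio}. Let $W_1,\dots,W_m$ be square integrable, with mixing coefficients at most $\alpha(k)$. Suppose the tail quantile function of each $|W_i|$ is at most a nonincreasing function $Q_0$. Then
\[
|\Cov(W_i,W_{i+k})|\le4\int_0^{\alpha(k)}Q_0(u)^2du .
\]
If the $W_i$ are also centered and $s_m^2=\sum_{i,j}|\Cov(W_i,W_j)|$, then for an absolute constant $C$ and all $x>0$,
\begin{equation}\label{eq:FN}
P\Bigl(\Bigl|\sum_{i\le m}W_i\Bigr|\ge x\Bigr)\le\frac{Cs_m^4}{x^4}+\frac{Cm}x\int_0^1Q_0\,I(\alpha^{-1}Q_0>x/16)\,du .
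\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:critical}]
If $u<\alpha(k)$, then $\alpha^{-1}(u)>k$. As $Q\ge1$, condition \eqref{eq:weak} therefore gives $\alpha(k)\le A/k$, and \eqref{eq:log} holds.

\emph{Step 1: tail bounds.}
Put $R(u)=\alpha^{-1}(u)Q(u)$, a nonincreasing function. For $v\le u$, we have $Q(v)^2\le A/(v\,\alpha^{-1}(u))$. Hence
\[
\int_0^uQ(v)\,dv\le2\{Au/\alpha^{-1}(u)\}^{1/2}\le2A/R(u),
\]
and consequently
\begin{equation}\label{eq:R}
\int_0^1Q\,I(R>x)\,du\le2A/x,\qquad x>0 .
\end{equation}
Let $f$ be a coordinate of $Y$. For $x\ge1$, let $f^{(x)}$ be $f$ clipped to $[-x,x]$. Let $\mathcal I$ be any set of $m$ times. By \eqref{eq:R} and the covariance inequality,
\begin{equation}\label{eq:split}
\begin{gathered}
E_\pi|f-f^{(x)}|\le2A/x,\\
\sum_{s,t\in\mathcal I}\bigl|\Cov\bigl(f^{(x)}(X_s),f^{(x)}(X_t)\bigr)\bigr|\le Cm\int_0^1\min(R,mx)\,Q\,du\le Cm\log(2mx).
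\end{gathered}
\end{equation}
Apply \eqref{eq:FN} to the centered clipped variables, with $Q_0=CQ$, and apply Markov's inequality to the remainder. This gives
\begin{equation}\label{eq:tail}
P(|S_m(f)|>x)\le Cm^2x^{-4}\log^2(2mx)+Cmx^{-2}.
\end{equation}

\emph{Step 2: reduction to independent batches.}
Fix $\tau\in(1/2,1)$, and put $b=\lfloor n^\tau\rfloor$, $a=\lfloor n/b\rfloor$ and $\ell=\lfloor\sqrt n\rfloor$. Split the first $ab$ times into $a$ batches of length $b$. Let $V_k$ be $n^{-1/2}$ times the sum of $Y(X_t)-E_\pi Y$ over batch $k$, omitting its last $\ell$ terms. In all, at most $a\ell+b=o(n/\log n)$ of the $n$ terms are omitted. So \eqref{eq:split}, with $x=\sqrt n$, gives
\[
S_n(Y)/\sqrt n-\sum_{k\le a}V_k\pto0 .
\]
Consider any sum $\sum_k\chi_n(V_k)$ with measurable, vector-valued $\chi_n$. Replacing the $V_k$ by independent copies changes its characteristic function by at most $16a\alpha(\ell)=O(n^{1/2-\tau})$. It therefore leaves weak limits along subsequences unchanged, and we may compute such limits as if the $V_k$ were independent.

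Let $Z_k$ be $V_k$ with every coordinate clipped to $[-1,1]$, and define
\begin{equation}\label{eq:Sigman}
\Sigma_n=a\,E(Z_1Z_1').
\end{equation}
The inequality $\min\{(x+y)^2,1\}\le2x^2+2|y|$ and \eqref{eq:split} give $\Sigma_{n,jj}=O(\log n)$. For $m\le b$ and $x\ge\sqrt n$, the right side of \eqref{eq:tail} is at most $Cm/x^2$. Integrating this bound yields
\begin{equation}\label{eq:jumps}
a\,E\bigl[|V_{1j}|\,I(|V_{1j}|>x)\bigr]\le C/x,\qquad x\ge1 .
\end{equation}

\emph{Step 3: the dichotomy.}
We claim that for each $j$ and $\epsilon>0$, we have $\Sigma_{n,jj}\to\sigma^2(Y_j)$ and
\begin{equation}\label{eq:lind}
a\,E|V_{1j}-Z_{1j}|=o(d_{nj}),\qquad a\,P(|Z_{1j}|>\epsilon d_{nj})\to0 .
\end{equation}

First let $\sigma^2(Y_j)=\infty$. For independent batches, \eqref{eq:jumps} and $EV_1=0$ give $E|\sum_kV_{kj}|\le\Sigma_{n,jj}^{1/2}+C$. No subsequence of these sums is tight, by Proposition~\ref{prop:dich}(i). Hence $d_{nj}\to\infty$, and \eqref{eq:lind} follows from \eqref{eq:jumps} and $|Z_{1j}|\le1$.

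Next let $\sigma^2(Y_j)<\infty$. The $V_{kj}$ form a null array, since $EZ_{1j}^2=O(a^{-1}\log n)$, and their sum converges to $N(0,\sigma^2(Y_j))$. The necessity part of the normal convergence criterion for independent null arrays \citep[Theorem~5.15]{Kal} gives
\[
a\,P(|V_{1j}|>\epsilon)\to0,\qquad a\Var\bigl[V_{1j}I(|V_{1j}|\le1)\bigr]\to\sigma^2(Y_j).
\]
For every $x\ge1$, \eqref{eq:jumps} gives
\[
aE\bigl[|V_{1j}|I(|V_{1j}|>1)\bigr]\le xaP(|V_{1j}|>1)+C/x .
\]
So the left side tends to zero, and the claim follows.

\emph{Step 4: conclusion.}
By \eqref{eq:lind} and $EV_1=0$, we can replace $D_n^{-1}\sum_kV_k$ by $D_n^{-1}\sum_k(Z_k-EZ_k)$. For independent batches, this sum has covariance $D_n^{-1}\Sigma_nD_n^{-1}+o(1)$, which is bounded. Also
\[
aE(Z_{1j}/d_{nj})^4\le\epsilon^2+aP(|Z_{1j}|>\epsilon d_{nj})
\]
for every $\epsilon>0$, so
\begin{equation}\label{eq:fourth}
a\,E\|D_n^{-1}Z_1\|^4\to0 .
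\end{equation}
Along any subsequence on which $D_n^{-1}\Sigma_nD_n^{-1}\to\Gamma$, Lyapunov's theorem gives $D_n^{-1}S_n(Y)/\sqrt n\dto N(0,\Gamma)$. Lemma~\ref{lem:quant}, with $d_n=d_{nj}$, transfers this to $D_n^{-1}T_n$. Every subsequence has such a further subsequence, which proves the first assertion. If no $\sigma^2(Y_j)$ vanishes, each $N(0,\Gamma)$ has continuous marginals. The convergence is then uniform over hyperrectangles, a class that is invariant under diagonal scaling.
\end{proof}

\begin{remark}\label{rem:cases}
Condition \eqref{eq:weak} holds in each of the following cases.
\begin{center}
\begin{tabular}{ll}
\hline
Mixing rate & Tail $P(\|g(X_1)\|>x)$\\
\hline
$\alpha(k)=O(1/k)$ & zero for large $x$\\
$\alpha(k)=O(k^{-\kappa})$, $\kappa>1$ & $O(x^{-2\kappa/(\kappa-1)})$\\
$\alpha(k)=O(e^{-ck})$, $c>0$ & $O(x^{-2}/\log x)$\\
\hline
\end{tabular}
\end{center}
Quantiles can be included in the last two rows, and in the first if $O$ is replaced by $o$. The last row allows $E_\pi\|g\|^2=\infty$. Since $uQ(u)^2\le\int_0^uQ(v)^2dv$, the condition of \citet{MP} implies \eqref{eq:weak}, but it is not implied by any of the three rows. There is no conflict with the counterexample of \citet{Br89} at rate $1/k$: we do not normalize by $\Var S_n$, and we allow $\sigma^2(Y_j)=0$.
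\end{remark}

For Markov chains, stationarity can be removed.

\begin{corollary}\label{cor:mc}
Let $\{X_t\}$ be a Harris ergodic chain whose kernel satisfies
\[
\|\mathcal K^k(x,\cdot)-\pi\|_{TV}\le M(x)\omega(k),\qquad E_\pi M<\infty .
\]
Then Theorems~\ref{thm:rootn} and~\ref{thm:critical} hold for every initial distribution, with $\omega$ in place of $\alpha$ in the hypotheses and all variances computed under stationarity. Here $\omega$ is any sequence decreasing to zero. In particular, polynomial ergodicity of any positive order gives \eqref{eq:log}.
\end{corollary}

\begin{proof}
The stationary chain has $\alpha(k)\le\omega(k)E_\pi M$, and a constant factor does not affect the hypotheses. Convergence in total variation gives a coupling under which the chain agrees with a stationary copy after an almost surely finite time \citep{Tho}. The normalized sums of the two chains differ by $O_p(n^{-1/2})$, and so do the processes $G_n(v)$, uniformly in $v$. The first part of Lemma~\ref{lem:quant} does not use stationarity.
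\end{proof}

\subsection{Variance estimation}

A user need not know which variances are infinite, or how fast $\Sigma_n$ grows. Let $\hat Y$ be $Y$ with $\hat\xi_i$ in place of $\xi_i$. Keep $b=\lfloor n^\tau\rfloor$ and $a=\lfloor n/b\rfloor$, where $1/2<\tau<1$. Let $\bar B_k$ be the average of $\hat Y(X_t)$ over batch $k$, and let $\bar B$ be the average of the $\bar B_k$. The batch means and density estimators are
\[
\hat\Sigma_n=\frac b{a-1}\sum_{k=1}^a(\bar B_k-\bar B)(\bar B_k-\bar B)',\qquad\hat\lambda_i=\frac1{2n^{3/4}}\sum_{t=1}^nI\bigl(|h_i(X_t)-\hat\xi_i|\le n^{-1/4}\bigr).
\]

\begin{proposition}\label{prop:bm}
Under the assumptions of Theorem~\ref{thm:critical}, with $\Sigma_n$ as in \eqref{eq:Sigman},
\[
D_n^{-1}(\hat\Sigma_n-\Sigma_n)D_n^{-1}\pto0\qquad\text{and}\qquad\hat\lambda_i\pto\lambda_i .
\]
\end{proposition}

\begin{proof}
For independent batches, \eqref{eq:fourth} and Chebyshev's inequality give
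\[
D_n^{-1}\Bigl(\sum_kZ_kZ_k'-\Sigma_n\Bigr)D_n^{-1}\pto0 .
\]
By the Cauchy--Schwarz inequality, such a statement is preserved when the vectors are changed by amounts $\Delta_k$ with $\sum_k\|D_n^{-1}\Delta_k\|^2\pto0$. We make four such changes.

First, \eqref{eq:lind} lets us replace $Z_k$ by $V_k$. Step~2 above then restores the dependence between batches. Second, restore the $\ell$ omitted terms in each batch. Here \eqref{eq:split} gives $E\sum_k\min(\|\Delta_k\|^2,1)\le Ca\ell n^{-1}\log n\to0$.

Third, replace $Y(X_t)$ by $\hat Y(X_t)$. Consider a quantile coordinate, and write $d_n$ for its entry of $D_n$. For large $x$, the estimate $\hat\xi$ lies in $J_n=[\xi-xd_n/\sqrt n,\ \xi+xd_n/\sqrt n]$ with probability eventually as close to one as we wish. On this event, the change in batch $k$ is at most
\[
n^{-1/2}\Bigl\{b\pi_n+\sum_{t\text{ in batch }k}(\zeta_t+\zeta_t^*)\Bigr\}
\]
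in absolute value. By \eqref{eq:local} and $b\pi_n^2=o(d_n^2)$, the squares of these bounds sum to $o_p(d_n^2)$.

Fourth, subtract from each vector the average of all $a$ vectors. After scaling by $D_n^{-1}$, their sum was $O_p(1)$ before the third change, and that change added $o_p(\sqrt a)$. So this change is also permitted. The resulting sum of outer products is $b(a-1)\hat\Sigma_n/n$, and $b(a-1)/n\to1$.

Finally, $\hat\xi_i-\xi_i=o_p(n^{-1/4})$. For any $\epsilon\in(0,1)$, with probability tending to one, the window defining $\hat\lambda_i$ lies between the windows centered at $\xi_i$ with half-widths $(1\pm\epsilon)n^{-1/4}$. Their empirical masses have means asymptotic to $2\lambda_i(1\pm\epsilon)n^{-1/4}$ and variances $O(n^{-1}\log n)$. Hence $\hat\lambda_i\pto\lambda_i$.
\end{proof}

\section{Simultaneous confidence intervals}\label{sec:ci}

We can now justify the hyperrectangles of \citet{RFVJ} without assuming a finite asymptotic variance. Let $\hat\Lambda$ be $\Lambda$ with $\hat\lambda_i$ in place of $\lambda_i$, and let $\hat\Omega_n$ be the correlation matrix of $\hat\Sigma_n$. For $0<\beta<1$, let $z^*$ be the $(1-\beta)$-quantile of the largest absolute coordinate of $N(0,\hat\Omega_n)$. Set
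\[
\mathcal C_n=\prod_{j=1}^p\Bigl[\hat\nu_{nj}-z^*\frac{\hat\Sigma_{n,jj}^{1/2}}{\sqrt n\,\hat\Lambda_{jj}},\ \hat\nu_{nj}+z^*\frac{\hat\Sigma_{n,jj}^{1/2}}{\sqrt n\,\hat\Lambda_{jj}}\Bigr].
\]

\begin{corollary}
Under the assumptions of Theorem~\ref{thm:critical}, if $0<\sigma^2(Y_j)\le\infty$ for every $j$, then $P(\nu\in\mathcal C_n)\to1-\beta$.
\end{corollary}

\begin{proof}
Every subsequence has a further one along which the correlation matrix of $\Sigma_n$ converges, say to $\Omega$. By Theorem~\ref{thm:critical} and Proposition~\ref{prop:bm}, the studentized errors converge along it to $N(0,\Omega)$, and $\hat\Omega_n\pto\Omega$. The largest absolute coordinate of $N(0,\Omega)$ has a continuous distribution function that is strictly increasing on $(0,\infty)$, even when $\Omega$ is singular. Hence $z^*$ converges in probability to its $(1-\beta)$-quantile, and the coverage converges to $1-\beta$.
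\end{proof}

\section{Counterexamples}\label{sec:ex}

We show that both hypotheses of Theorem~\ref{thm:critical} are necessary, as conditions on a class of processes defined by a mixing bound and a tail bound. Let $\bar\alpha(k)>0$ be nonincreasing with limit zero, and let $\bar Q:(0,1)\to[1,\infty)$ be nonincreasing.

\begin{theorem}\label{thm:sharp}
\begin{enumerate}[(a)]
\item Suppose $\sup_uu\,\bar\alpha^{-1}(u)\bar Q(u)^2=\infty$. Then there are a stationary Harris ergodic chain with $\alpha\le\bar\alpha$ and a real $g\in L^2(\pi)$ with $Q\le\bar Q$, such that a suitably scaled subsequence of $S_n(g)$ has a nondegenerate, nonnormal limit.
\item Suppose $\limsup_kk\bar\alpha(k)>0$. Then there are a stationary Harris ergodic chain with $\alpha\le\bar\alpha$ and a function $h$, with $h(X_1)$ uniform on $(-1,1)$, such that $\sqrt n$ times the sample median has a nondegenerate, nonnormal limit along a subsequence.
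\end{enumerate}
\end{theorem}

By convergence of types, the normal approximation in Theorem~\ref{thm:critical} fails in both cases for every choice of $\Sigma_n$. The examples superpose rare episodes at widely separated scales, a device used by \citet{Her} and \citet{Br89,Br97}. Part (a) is in the tradition of their counterexamples.

Both parts use the following chain. Fix positive integers $\ell_1\le\ell_2\le\cdots$ and positive numbers $v_i$ with $\sum v_i<1$. Independently for every level $i$ and time $s\in\mathbb Z$, start the segment $\{s,\dots,s+\ell_i-1\}$ with probability $v_i/\ell_i$, and give it a fair random sign. Almost surely, each time is covered by finitely many segments. The one of highest level \emph{governs} that time, with ties resolved in favor of the latest start. Let $X_t$ list the levels, ages and signs of the segments covering $t$. It also contains a fresh fair sign and a fresh uniform variable.

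The list is a stationary Markov chain on a countable set. The empty list is accessible from every state and has positive holding probability. On its support the list chain is thus irreducible, aperiodic and positive recurrent, so $\{X_t\}$ is Harris ergodic.

Delete all segments that meet both $(-\infty,0]$ and $[k,\infty)$. The past and future then become independent. The probability that anything is deleted is at most $\sum_{i:\ell_i>k}v_i$, and therefore
\begin{equation}\label{eq:mixex}
\alpha(k)\le3\sum_{i:\,\ell_i>k}v_i .
\end{equation}

We will use sample sizes $n_i$ such that
\begin{equation}\label{eq:window}
n_iv_i/\ell_i\to c\in(0,\infty),\qquad n_i\sum_{j>i}v_j\to0 .
\end{equation}
With probability tending to one, no segment of level above $i$ then meets $\{1,\dots,n_i\}$. Except with probability $O(v_i)$, the level-$i$ segments meeting this window are disjoint and contained in it. Their number $N_i$ converges in distribution to a Poisson variable $N$ with mean $c$.

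\subsection{Means}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}(a)]
Start with $u_0=\ell_0=H_0=n_0=1$. At stage $i$, put $B_i=i\ell_{i-1}H_{i-1}^2$. For $u_i<u_{i-1}$, define
\[
\ell_i=\bar\alpha^{-1}(u_i),\qquad H_i=\bar Q(u_i),\qquad v_i=\frac{B_i}{\ell_iH_i^2},\qquad n_i=\lceil\ell_i/v_i\rceil .
\]
As $u\to0$, the function $u\,\bar\alpha^{-1}(u)\bar Q(u)^2$ is unbounded and $\bar\alpha^{-1}(u)\to\infty$. So we can choose $u_i$ to satisfy
\[
v_i\le2^{-i-2}u_i,\qquad v_iH_i^2\le2^{-i}/n_{i-1}.
\]
Then \eqref{eq:window} holds with $c=1$. Let $g(X_t)$ be $H_i$ times the sign of the governing segment, if that segment has level $i$. Let $g(X_t)=0$ if $t$ is uncovered. Then $E_\pi g=0$ and $E_\pi g^2\le1$.

If $\ell_i>k$, then $u_i<\bar\alpha(k)$, so \eqref{eq:mixex} gives $\alpha\le\bar\alpha$. If $H_i>\bar Q(u)$, then $u_i<u$. Hence $P(|g(X_1)|>\bar Q(u))\le u$, that is, $Q\le\bar Q$.

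Condition on all segments of level at least $i$. At the times they leave uncovered, the values of $g$ are centered, bounded by $H_{i-1}$, and independent at distances of $\ell_{i-1}$ or more. Their contribution to $S_{n_i}(g)$ has variance at most $2n_i\ell_{i-1}H_{i-1}^2\sim2(\ell_iH_i)^2/i$. Thus $S_{n_i}(g)/(\ell_iH_i)$ differs by $o_p(1)$ from a sum of $N_i$ independent fair signs. Its limit is the difference of two independent Poisson variables with mean $1/2$.
\end{proof}

\subsection{Quantiles}

Here the episodes alternate between the two sides of the median. They hardly change the number of observations below it, but they make the number of observations near it random to first order.

\begin{proof}[Proof of Theorem~\ref{thm:sharp}(b)]
Choose $c\in(0,1)$ and integers $\ell_1\ge2$, $\ell_{i+1}\ge\ell_i^4$, such that $\ell_i\bar\alpha(\ell_i)\ge6c$. Put $v_i=c/\ell_i$ and $n_i=\ell_i^2$, so that \eqref{eq:window} holds. If $i$ is the first index with $\ell_i>k$, then \eqref{eq:mixex} gives $\alpha(k)\le6c/\ell_i\le\bar\alpha(k)$.

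Assign each time the level of its governing segment, or level zero if it is uncovered. Let $r_i$ be the probability that this level is at least $i$. Then $r_0=1$ and $r_i\sim c/\ell_i$. At a time of level $i$, use the fresh uniform variable to make $|h(X_t)|$ uniform on $(r_{i+1},r_i)$. At level zero, give $h(X_t)$ the fresh sign. Otherwise give it the sign of the governing segment, multiplied by $(-1)^{\text{age}}$. Then $h(X_t)$ is uniform on $(-1,1)$.

A segment can be overruled only by segments at least as long as itself. Each of these removes an initial or a final portion, so the times it governs form an interval. Their signs sum to $0$ or $\pm1$. Given the positions of all segments,
\[
W_n=\sum_{t\le n}\operatorname{sign}h(X_t)
\]
is therefore a sum of $M_n$ independent fair signs. Here $M_n$ counts the uncovered times in $\{1,\dots,n\}$ and the governed intervals having an odd number of points there. By the ergodic theorem, $M_n/n\to\gamma^2$ for a constant $\gamma>0$. Since $N_i$ depends only on the positions,
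\[
(W_{n_i}/\ell_i,\,N_i)\dto(\gamma Z,\,N),
\]
where $Z$ is standard normal and independent of $N$.

Fix $x>0$, and count the observations in $(0,x/\ell_i]$ up to time $n_i$. With probability tending to one, only levels $i$ and $i-1$ contribute.

At level $i$ there are $N_i\ell_i/2+O_p(1)$ positive observations. Each is counted with a conditional probability tending to $\min(x/c,1)$.

At level $i-1$ there are $(1+o_p(1))n_i(r_{i-1}-r_i)/2$ positive observations. Indeed, if higher levels are ignored, their number has mean of order $\ell_i^2/\ell_{i-1}$ and variance $O(\ell_i^2\ell_{i-1})$, while higher levels cover only $O_p(\ell_i)$ times. Each is counted with conditional probability $(x/\ell_i-r_i)_+/(r_{i-1}-r_i)$.

The magnitudes are conditionally independent given the segments and signs. By Chebyshev's inequality,
\[
\frac2{\ell_i}\,\#\{t\le n_i:0<h(X_t)\le x/\ell_i\}=N_i\min(x/c,1)+(x-c)_++o_p(1).
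\]
The sample median is at most $x/\ell_i$ exactly when the left side is at least $W_{n_i}/\ell_i$. Hence
\[
P(\sqrt{n_i}\,\hat\xi\le x)\to E\,\Phi\Bigl(\frac{N\min(x/c,1)+(x-c)_+}\gamma\Bigr),\qquad x>0 .
\]
The same argument on the negative side shows that the limit is a continuous, symmetric distribution. At $x=c$, the left derivative of its distribution function is
\[
\frac{E[N\Phi'(N/\gamma)]}{c\gamma}=\frac{E\,\Phi'((N+1)/\gamma)}\gamma .
\]
This is strictly less than the right derivative $E\,\Phi'(N/\gamma)/\gamma$, so the limit is not normal.
\end{proof}

In this example $\alpha(k)=O(1/k)$, so Theorem~\ref{thm:critical} covers all bounded sample means. Also $\sigma^2(I(h>0))=\gamma^2/4$ is finite. The continuity assumption in Theorem~\ref{thm:rootn}(b) therefore cannot be omitted.

\section{Final Remarks}\label{sec:final}

Theorems~\ref{thm:critical} and~\ref{thm:sharp} characterize the mixing and tail bounds that guarantee a joint normal approximation for finitely many means and quantiles. The boundary lies beyond summable mixing coefficients and beyond finite asymptotic variance. Past that boundary, normality depends on the particular process, and Theorem~\ref{thm:rootn} gives criteria that reach logarithmic mixing rates.

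We do not claim that the exponent $1/2$ in \eqref{eq:log} is optimal. Proposition~\ref{prop:bm} uses batches of length $n^\tau$ with $\tau>1/2$, and does not cover the customary choice $\lfloor\sqrt n\rfloor$. Finally, when $\sigma^2(Y_j)=0$, our results say that the corresponding error is $o_p(n^{-1/2})$, but they do not describe it on a finer scale.

\begin{thebibliography}{99}

\bibitem[Bradley(1989)]{Br89}
Bradley, R.~C. (1989). A stationary, pairwise independent, absolutely regular sequence for which the central limit theorem fails. \emph{Probability Theory and Related Fields}, 81:1--10.

\bibitem[Bradley(1997)]{Br97}
Bradley, R.~C. (1997). On quantiles and the central limit question for strongly mixing sequences. \emph{Journal of Theoretical Probability}, 10:507--555.

\bibitem[Chen(1999)]{Chen}
Chen, X. (1999). Limit theorems for functionals of ergodic Markov chains with general state space. \emph{Memoirs of the American Mathematical Society}, 139.

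\bibitem[Dedecker et~al.(2026)]{DKMW}
Dedecker, J., Kroll, M., Merlev\`ede, F., and Wendler, M. (2026). The empirical process of strongly mixing data. arXiv:2612.26461.

\bibitem[Denker(1986)]{Denker}
Denker, M. (1986). Uniform integrability and the central limit theorem for strongly mixing processes. In \emph{Dependence in Probability and Statistics}. Birkh\"auser.

\bibitem[Doss et~al.(2014)]{Doss}
Doss, C.~R., Flegal, J.~M., Jones, G.~L., and Neath, R.~C. (2014). Markov chain Monte Carlo estimation of quantiles. \emph{Electronic Journal of Statistics}, 8:2448--2478.

\bibitem[Doukhan et~al.(1994)]{DMR}
Doukhan, P., Massart, P., and Rio, E. (1994). The functional central limit theorem for strongly mixing processes. \emph{Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques}, 30:63--82.

\bibitem[Ghosh(1971)]{Ghosh}
Ghosh, J.~K. (1971). A new proof of the Bahadur representation of quantiles and an application. \emph{Annals of Mathematical Statistics}, 42:1957--1961.

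\bibitem[Herrndorf(1983)]{Her}
Herrndorf, N. (1983). Stationary strongly mixing sequences not satisfying the central limit theorem. \emph{Annals of Probability}, 11:809--813.

\bibitem[Ibragimov(1975)]{Ibr}
Ibragimov, I.~A. (1975). A note on the central limit theorem for dependent random variables. \emph{Theory of Probability and Its Applications}, 20:135--141.

\bibitem[Jakubowski(1993)]{Jak}
Jakubowski, A. (1993). Minimal conditions in $p$-stable limit theorems. \emph{Stochastic Processes and their Applications}, 44:291--327.

\bibitem[Kallenberg(2002)]{Kal}
Kallenberg, O. (2002). \emph{Foundations of Modern Probability}, 2nd edition. Springer.

\bibitem[Merlev\`ede and Peligrad(2000)]{MP}
Merlev\`ede, F. and Peligrad, M. (2000). The functional central limit theorem under the strong mixing condition. \emph{Annals of Probability}, 28:1336--1352.

\bibitem[Merlev\`ede et~al.(2006)]{MPU}
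Merlev\`ede, F., Peligrad, M., and Utev, S. (2006). Recent advances in invariance principles for stationary sequences. \emph{Probability Surveys}, 3:1--36.

\bibitem[Rio(2017)]{Rio}
Rio, E. (2017). \emph{Asymptotic Theory of Weakly Dependent Random Processes}. Springer.

\bibitem[Robertson et~al.(2021)]{RFVJ}
Robertson, N., Flegal, J.~M., Vats, D., and Jones, G.~L. (2021). Assessing and visualizing simultaneous simulation error. \emph{Journal of Computational and Graphical Statistics}, 30:324--334. arXiv:1904.11912.

\bibitem[Sharipov and Wendler(2012)]{SW}
Sharipov, O.~Sh. and Wendler, M. (2012). Normal limits, nonnormal limits, and the bootstrap for quantiles of dependent data. arXiv:1204.5633.

\bibitem[Sun and Lahiri(2006)]{SL}
Sun, S. and Lahiri, S.~N. (2006). Bootstrapping the sample quantile of a weakly dependent sequence. \emph{Sankhy\=a}, 68:130--166.

\bibitem[Thorisson(2000)]{Tho}
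Thorisson, H. (2000). \emph{Coupling, Stationarity, and Regeneration}. Springer.

\end{thebibliography}

\end{document}
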